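\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{inftheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ph}{\hat p}
\newcommand{\lb}{\bar\lambda}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}

\title{The Dynamic Cost of the No-Trade Gap\\ in Myersonian Automated Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Milionis, Moallemi and Roughgarden proved that the automated market maker (AMM) with the largest one-round profit is a bid-ask spread: it refuses to trade inside a gap and jumps to full size at the edges. They conjectured that their insights persist when profit is accumulated over time. We show that both the gap and the jump fail if traders who do not trade leave no report. We use their Gaussian example, with an asset value that follows a random walk. Let $\lambda$ be the weight on the prior in their update rule, and let $\Pi^\star$ be their optimal one-round profit.

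A gapless AMM can earn almost $\Pi^\star$ in every round. In contrast, as $\lambda\to0$, every policy that uses full-size spreads earns at most $(1+o(1))\Pi^\star$ in expectation \emph{over its entire lifetime}. The same holds for arbitrary demand curves whose smallest trade is $\omega(\lambda^2e^{-1/(2\lambda)})$, and this threshold is tight. For every fixed $\lambda\in(0,1)$, turning away a $\gamma$ fraction of traders costs $\Theta(\gamma^3)$ per round. Finally, we analyze the AMM that applies the one-round optimum to its exact Bayesian belief. If the per-round volatility is at least the standard deviation of trader noise, then almost surely its spread grows linearly and it trades only finitely often. If the volatility is at most a quarter of that standard deviation, its spread stays bounded.
\end{abstract}

\section{Introduction}

\subsection{Spreads and Price Discovery}

An AMM without a price oracle learns what an asset is worth from the people who trade with it. Its demand curve therefore determines both its profit today and its information tomorrow.

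Milionis, Moallemi and Roughgarden \cite{MMR} solve the problem of today's profit. In their framework, a monopolist with estimate $p_0$ meets a trader who reports a price $\ph$, and then revises its estimate to $\pi(p_0,\ph)$. The optimal incentive-compatible AMM sells one unit above an ask, buys one unit below a bid, and does nothing in the \emph{no-trade gap} between them. Their leading example is the rule $\pi(p_0,\ph)=\lambda p_0+(1-\lambda)\ph$, which they motivate by Gaussian beliefs. A small $\lambda$ means strong adverse selection. They conclude by conjecturing that their insights do not change under a cumulative, possibly discounted, objective.

Suppose each trader appears once and every report is seen. Then the conjecture is immediate, because the curve has no effect on what is learned. But a trader in the gap receives nothing and pays nothing, and so has no reason to send a transaction. We keep the framework of \cite{MMR} and drop only the reports of these traders. We ask how much of the one-round solution survives.

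\subsection{The ``Gapless'' Case and an Overview of the General Case}
\label{sec:overview}

Let the asset value be a Gaussian random walk with step size $\sigma$, and let each trader's estimate be the value plus standard normal noise. If all reports are seen, every round is the Gaussian example of \cite{MMR}, with $\sigma=(1-\lambda)/\sqrt\lambda$. Let $\Pi^\star$ be its optimal profit.

As a warm-up, take the optimal spread and move a fraction $\delta$ of each of its two orders to the current estimate. Every trader now trades, so no report is lost, and the profit per round tends to $\Pi^\star$ as $\delta\to0$. (Adding a little liquidity in order to read off traders' estimates is an idea of Nadkarni, Kulkarni and Viswanath \cite{NKV}.) The \emph{value} found in \cite{MMR} is thus still approachable. However, the mechanism that approaches it has no gap, and its smallest trade is tiny. Our results say to what extent these two departures are forced. All of them concern the Gaussian model just described.

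\begin{inftheorem}
For each fixed $\lambda\in(0,1)$, the best long-run profit per round of an AMM that turns away at least a $\gamma$ fraction of traders is $\Pi^\star-\Theta(\gamma^3)$.
\end{inftheorem}

Our main result shows that the jump can cost much more.

\begin{inftheorem}
As $\lambda\to0$, there is a critical trade size of order $\lambda^2e^{-1/(2\lambda)}$. If sufficiently smaller trades are allowed, an AMM can earn $\Pi^\star/2$ in every round. If every trade must be much larger, no policy earns more than $(1+o(1))\Pi^\star$ in total, over any horizon.
\end{inftheorem}

So under strong adverse selection, an AMM restricted to the mechanisms of \cite{MMR} can do essentially no better than to quote once and shut down.

Both statements allow arbitrary forward-looking policies. Our last result concerns the policy that \cite{MMR} suggests most directly, and it applies already under moderate adverse selection.

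\begin{inftheorem}
Suppose the AMM always posts the one-round optimum for its exact Bayesian belief. There is a number $c$, given by an integral equation depending on $\sigma$, with the following properties. If $c>0$, trade almost surely stops forever and the spread grows like $2ct$. If $c<0$, the spread is bounded and trade never stops. The first case holds for $\sigma\ge1$, and the second for $\sigma\le1/4$.
\end{inftheorem}

The last two ranges include $\lambda\le0.38$ and $\lambda\ge0.78$, respectively. The formal versions are Theorems~\ref{thm:gap}, \ref{thm:main} and~\ref{thm:myopic}, and Proposition~\ref{prop:sign}.

\subsection{Related Work}

\paragraph{AMMs.}
Curry, Fan and Parkes \cite{CFP} extend the one-round problem of \cite{MMR} to several assets. Our price process is that of \cite{NKV}, who derive zero-profit curves from the Kalman filter. They notice that these curves can hide a trader's estimate, and they propose adding a thin constant-product curve. We prove converses, which quantify the loss without such liquidity and how thin it has to be. ZeroSwap \cite{ZS} gives stability guarantees for a Bayesian spread under a random walk. Its noise traders accept any price, so trade cannot stop in that model.

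\paragraph{Market microstructure.}
Glosten and Milgrom \cite{GM} observe that adverse selection can close a market, and Glosten \cite{Glo} shows that a monopolist may keep it open. Easley and O'Hara \cite{EO} study the information carried by an absence of trade, which our AMM also uses. K\"uhn and Riedel \cite{KR} treat competitive quoting as filtering with endogenous observations. The shutdown in Theorem~\ref{thm:myopic} differs from the classical one, since the AMM posts finite and strictly profitable quotes in every round.

\paragraph{Sequential market-making.}
Leach and Madhavan \cite{LM} show that a monopolist specialist experiments with prices. Closest to our question is the work of Das and Magdon-Ismail \cite{DM}. They study a single shock to the value, approximate beliefs by Gaussians, and find that a monopolist accepts early losses in order to learn. We use exact beliefs, a value that keeps moving, and arbitrary demand curves. To our knowledge, the critical trade size, the one-round bound on lifetime profit, and the criterion for the myopic monopolist do not appear in this literature.

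\paragraph{Techniques.}
The construction in Theorem~\ref{thm:gap} is a dead-band filter, as in event-triggered estimation \cite{WJJS}. Lemma~\ref{lem:tail} is a chaining argument. Section~\ref{sec:myopic} borrows comparison with traveling waves from the theory of monotone recursions \cite{Wei}, and Sparre Andersen's splitting of a path at its maximum \cite[Ch.~XII]{Fel}.

\section{Automated market makers over many rounds}

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\Pb=1-\Phi$. Fix $\lambda\in(0,1)$ and put
\[
\lb=1-\lambda,\qquad \sigma=\lb/\sqrt\lambda,\qquad \Sigma=\lb+\sigma^2=\lb/\lambda .
\]
The asset value and the estimate of the trader in round $t\ge1$ are
\[
V_t=V_{t-1}+\sigma\xi_t,\qquad \ph_t=V_t+\epsilon_t .
\]
Here $V_0\sim\cN(0,\lb)$, the $\xi_t$ and $\epsilon_t$ are standard normal, and all are independent. Prices range over $\R$, as in the Gaussian example of \cite[Section~4]{MMR}.

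The law of $V_0$ puts the Kalman filter in its steady state. With $m_t=\E[V_t\mid\ph_1,\dots,\ph_t]$, we have
\[
m_t=\lambda m_{t-1}+\lb\,\ph_t,
\]
which is the linear update rule. The innovations $Z_t=\sqrt\lambda\,(\ph_t-m_{t-1})$ are independent standard normals.

\paragraph{Trading}
Each trader appears once, values the asset at $\ph_t$, and trades at most one unit. By \cite[Section~2.1]{MMR}, an incentive-compatible AMM has a non-decreasing allocation rule $\mathsf x$ that vanishes at some price $p_0$, and it charges $\int_{p_0}^{\ph}s\,d\mathsf x(s)$. We allow any $p_0$.

Equivalently, the AMM posts a \emph{book}. This is a measure $\alpha$ of sell orders and a measure $\beta$ of buy orders, each of mass at most one, such that
\[
b:=\sup\operatorname{supp}\beta\ \le\ p_0\ \le\ a:=\inf\operatorname{supp}\alpha .
\]
An empty side has $a=+\infty$ or $b=-\infty$. A unit sell order at $p$ executes if $\ph_t\ge p$, and then earns $p-V_t$. Buy orders are symmetric. The interval $(b,a)$ is the no-trade gap. A round is \emph{silent} if $\ph_t$ lies in the gap.

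\begin{assumption}
\label{ass:silent}
In a round with a trade, the AMM observes $\ph_t$. In a silent round, it observes only that the round was silent.
\end{assumption}

A \emph{policy} chooses each book from past observations and an independent random seed. Let $\Pi_T$ be its expected total profit in rounds $1,\dots,T$.

\begin{definition}
A policy has \emph{minimum trade} $\delta$ if each of its books satisfies $\alpha(\{a\})\ge\delta$ or $\alpha=0$, and also $\beta(\{b\})\ge\delta$ or $\beta=0$.
\end{definition}

The optimal mechanisms of \cite{MMR} have minimum trade $1$.

The upper bounds of Section~\ref{sec:limits} clearly persist if the AMM sees only the executed quantity. So do its constructions. It suffices to spread an arbitrarily small part of the large orders over all prices outside the gap, so that the quantity reveals $\ph_t$.

\subsection{The profit of a single order}

Let $\F_t$ be generated by the seed and \emph{all} of $\ph_1,\dots,\ph_t$, whether observed or not. In round $t$, the \emph{position} of a sell order at $p$ is $x=\sqrt\lambda(p-m_{t-1})$. The position of a buy order at $p$ is $\sqrt\lambda(m_{t-1}-p)$. Since $\sqrt\lambda(m_t-m_{t-1})=\lb Z_t$, a unit order at position $x$ earns $\rho(x)/\sqrt\lambda$ in expectation given $\F_{t-1}$, where
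\[
\rho(x)=\E[x-\lb Z;\,Z\ge x]=\lambda\varphi(x)-\Psi(x),\qquad \Psi(x)=\E(Z-x)_+ ,
\]
and $Z$ is standard normal. Let $\rho^\star=\max\rho$. The one-round optimum is $\Pi^\star=2\rho^\star/\sqrt\lambda$, and no policy has a larger expected profit in any round.

\begin{lemma}
\label{lem:rho}
The function $\rho$ has a unique zero $K>0$, is negative to its left, and has a unique maximizer $x^\star>K$. For some $C_\lambda>0$ and $A=A(\lambda)>0$, and all $x$,
\begin{gather}
C_\lambda^{-1}\min\{(x-x^\star)^2,1\}\le\rho^\star-\rho(x)\le C_\lambda(x-x^\star)^2, \label{eq:quad}\\
\rho(x)\le A\,(x-K)\,\varphi(x). \label{eq:tangent}
\end{gather}
As $\lambda\to0$, we have $K^2=1/\lambda-3+o(1)$ and
\begin{equation}
\label{eq:asym}
\rho^\star\sim\frac{A\varphi(K)}{eK}\sim\sqrt{2e/\pi}\;\lambda^2e^{-1/(2\lambda)} .
\end{equation}
\end{lemma}

\begin{proof}
Write $\rho=\varphi\cdot(\lambda-q)$, where $q(x)=\int_0^\infty se^{-xs-s^2/2}ds$. The function $q$ is convex and strictly decreasing, with $q(0)=1$ and $q(\infty)=0$. This gives $K$. It also gives \eqref{eq:tangent}, with $A=-q'(K)$.

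Next, $\rho'/\varphi=\Pb/\varphi-\lambda x$ has a negative derivative. So the maximizer is unique and $\rho''(x^\star)<0$. Since $\rho''$ is bounded, \eqref{eq:quad} follows.

Finally, as $x\to\infty$ we have $q(x)=x^{-2}-3x^{-4}+O(x^{-6})$ and $-q'(x)\sim2x^{-3}$. This gives the estimate for $K$, and $A\sim2K^{-3}$. By \eqref{eq:tangent} and $\varphi(x)\le\varphi(K)e^{-K(x-K)}$, we get $\rho^\star\le A\varphi(K)/(eK)$. The choice $x=K+1/K$ attains this bound asymptotically.
\end{proof}

\section{Limits on forward-looking liquidity provision}
\label{sec:limits}

\subsection{The cost of the no-trade gap}

\begin{theorem}
\label{thm:gap}
For every $\lambda\in(0,1)$ there are $c_1,c_2>0$ such that the following hold under Assumption~\ref{ass:silent}, for all $\gamma\in(0,1]$.
\begin{enumerate}
\item[(a)] If the expected number of silent rounds among the first $T$ is at least $\gamma T$, then $\Pi_{T+1}\le(T+1)\Pi^\star-c_1\gamma^3T$.
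\item[(b)] There is a policy under which every round is silent with probability at least $\gamma$ and has expected profit at least $\Pi^\star-c_2\gamma^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Condition on $\F_{t-1}$, and let $\gamma_t$ be the probability that round $t$ is silent. On that event the book of round $t+1$ is fixed. Each of its sell orders has position $y-\lb Z_t$, for some fixed $y$. This position is within $\lb\gamma_t/2$ of $x^\star$ with probability at most $\gamma_t/2$. So with probability at least $\gamma_t/2$, round $t$ is silent and the position is farther away.

By \eqref{eq:quad}, the silent event contributes a shortfall of $\Omega(\gamma_t^3)$ from $\rho^\star$ for each unit of mass in that book. Each unit of unused mass contributes $\gamma_t\rho^\star$. Shortfalls are never negative, so round $t+1$ loses $\Omega(\E\gamma_t^3)$. Sum over $t\le T$ and apply Jensen's inequality.

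(b) Let $d=\gamma/(2\varphi(2))$. If $d>\min\{1,x^\star\}$, never trade; the loss is $\Pi^\star=O(\gamma^3)$.

Otherwise keep an estimate $\tilde m$, initially $0$. On each side, post mass $d^3$ at distance $d/\sqrt\lambda$ from $\tilde m$, and mass $1-d^3$ at distance $x^\star/\sqrt\lambda$. Update $\tilde m$ by the linear rule after a trade, and leave it unchanged after a silence. The error $e_t=\sqrt\lambda(m_t-\tilde m_t)$ satisfies
\[
|e_t|\le\lambda|e_{t-1}|+\lb\,d\cdot\mathbf 1\{\text{round $t$ is silent}\}.
\]
Hence $|e_t|\le d$, and each round is silent with probability between $2d\varphi(2)=\gamma$ and $d$. By convexity, $\E e_t^2\le\lambda\E e_{t-1}^2+\lb d^3$, so $\E e_t^2\le d^3$. The large orders lose $O(d^3)$ by \eqref{eq:quad}. The small orders have mass $d^3$ and positions in $[0,2]$, so they also lose $O(d^3)$.
\end{proof}

\subsection{The critical trade size and the lifetime bound}

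Recall from \eqref{eq:asym} that $\rho^\star=\Theta(\lambda^2e^{-1/(2\lambda)})$ as $\lambda\to0$.

\begin{theorem}[Lifetime profit versus one round]
\label{thm:main}
Under Assumption~\ref{ass:silent}:
\begin{enumerate}
\item[(a)] For every $\lambda\in(0,1)$ and $0<\delta\le\rho^\star/2$, some policy with minimum trade $\delta$ has $\Pi_T\ge T\,\Pi^\star/2$ for all $T$.
\item[(b)] For every $\eta>0$ there are $C_\eta,\lambda_\eta>0$ with the following property. If $\lambda\le\lambda_\eta$ and $\delta\ge C_\eta\rho^\star$, then every policy with minimum trade $\delta$ has
\[
\Pi_T\le(1+\eta)\,\Pi^\star\qquad\text{for all }T .
\]
\end{enumerate}
\end{theorem}

Posting the optimal spread once earns $\Pi^\star$, so the factor $1+\eta$ cannot be replaced by anything below $1$. A discounted sum is an average of the partial sums $\Pi_T$, so (b) also holds under any discount factor.

For part (b), split time into \emph{epochs}. An epoch begins in round $1$ and after each trade. Condition on the seed and on all estimates before an epoch, and renumber its rounds $1,2,\dots$. The books that the policy would post as long as silence continues form a deterministic sequence, with gaps $(b_t,a_t)$. The $Z_t$ are still independent standard normals. The epoch ends at
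\[
\tau=\inf\{t:\ph_t\notin(b_t,a_t)\}\in\{1,2,\dots,\infty\}.
\]

We will show that nearly all the gains of an epoch come in its first round, and that starting a new epoch costs more than those gains. The difficulty is that the gaps are arbitrary and the epoch may be arbitrarily long. In the rest of this section, $C$ denotes absolute constants.

\subsection{The trade that ends a silence}

For $1\le L\le t$, define
\[
W_{t,L}=\sqrt\lambda(\ph_t-m_{t-L})=Z_t+\lb(Z_{t-1}+\dots+Z_{t-L+1}).
\]
Its variance is $w_L=1+\lb^2(L-1)$. Put $Y_{t,L}=W_{t,L}/w_L$ for $L\le t$, and $Y_{t,L}=0$ for $L>t$.

The first lemma says that no sequence of gaps can make the final innovation of an epoch much more extreme than an ordinary one.

\begin{lemma}
\label{lem:tail}
Let $\lambda\le1/2$. Let the sequence $U_t$ be either $Z_t$ or $(Z_t+2Y_{t,2})/3$, and let $v\in[1/2,1]$ bound the variances of the $U_t$. For every deterministic sequence of gaps and every $R\ge2$,
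\[
\Pr[\tau<\infty,\ |U_\tau|\ge R]\le CR^4e^{-R^2/(2v)} .
\]
\end{lemma}

\begin{proof}
Let $L_j=16^j\lceil2R^4\rceil$ for $j\ge1$. Write $U_t$ as the finite sum $\sum_{j\ge0}D_{t,j}$, where
\[
D_{t,0}=U_t-Y_{t,L_1},\qquad D_{t,j}=Y_{t,L_j}-Y_{t,L_{j+1}}\quad(j\ge1).
\]
Note that $Z_t=Y_{t,1}$, and that $\operatorname{Cov}(Y_{t,L},W_{t,L'})=1$ whenever $L\le L'\le t$. So for $t\ge L_{j+1}$, the variable $D_{t,j}$ is the residual of its first term after projection on $W_{t,L_{j+1}}$. For smaller $t$ it equals its first term. In both cases,
\[
\operatorname{Var}D_{t,0}\le v,\qquad \operatorname{Var}D_{t,j}\le1/w_{L_j}\le4/L_j\quad(j\ge1).
\]

Set $R_0=R-1/R$ and $R_j=2^{-j}/R$ for $j\ge1$, so that $\sum_jR_j=R$. Then $\Pr[|D_{t,j}|\ge R_j]\le P_j$ for all $t$, where
\[
P_0=2e^2e^{-R^2/(2v)},\qquad P_j=2\exp(-4^{j-1}R^2)\quad(j\ge1).
\]

Fix $j$ and write $L=L_{j+1}$. For $t\ge L$, consider the event
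\[
\mathcal B_t=\{\tau>t-L,\ \ph_t\notin(b_t,a_t)\}.
\]
It is determined by $Z_1,\dots,Z_{t-L}$ and $W_{t,L}$, so it is independent of $D_{t,j}$. Moreover,
\[
\{\tau=t\}\subseteq\mathcal B_t\subseteq\{t-L<\tau\le t\},
\]
and hence $\sum_{t\ge L}\Pr[\mathcal B_t]\le L$. Using a union bound for the rounds $t<L$, we get
\[
\sum_t\Pr[\tau=t,\ |D_{t,j}|\ge R_j]\le2L_{j+1}P_j .
\]
Summing over $j$ proves the lemma.
\end{proof}

Let $u_t=\sqrt\lambda(a_t-m_{t-1})$ be the position of the ask. Since $\varphi(u)=\E[Z;Z\ge u]$, Lemma~\ref{lem:tail} gives
\begin{equation}
\label{eq:edge}
\sum_{t\ge1}\E[\varphi(u_t);\tau\ge t]\le\E[|Z_\tau|;\tau<\infty]\le C .
\end{equation}
The same holds for bids.

The second lemma shows that all the rounds of an epoch after the first are together worth only a vanishing fraction of the first.

\begin{lemma}
\label{lem:gain}
Let $\lambda$ be below a suitable absolute constant. For every deterministic sequence of gaps there are numbers $g_t\ge0$, with $\sum_{t\ge2}g_t\le C\rho^\star/K$, such that
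\[
\E\big[\rho\big(\sqrt\lambda(p-m_{t-1})\big);\ \tau\ge t\big]\le g_t
\qquad\text{for all $t\ge2$ and all prices $p\ge a_t$.}
\]
The same holds for buy orders.
\end{lemma}

\begin{proof}
Condition on $Z_1,\dots,Z_{t-2}$, with $\tau\ge t-1$. Put $y=\sqrt\lambda(p-m_{t-2})$ and $w=w_2=1+\lb^2$. The order has position $x=y-\lb Z_{t-1}$. Round $t-1$ is silent exactly when $Z_{t-1}$ lies in an interval with right endpoint $u=u_{t-1}$.

\emph{Case 1: $y\le3wK/4$.} Define
\[
N(x)=\varphi(x)\,\varphi\big((y-x)/\lb\big),\qquad J(x_0)=\int_{x_0}^\infty(x-K)N(x)\,dx .
\]
On the silent event, $x$ ranges over an interval with left endpoint $x_0=y-\lb u$. The factor $x-K$ changes sign once, from negative to positive. So by \eqref{eq:tangent}, the conditional contribution is at most $(A/\lb)\max\{0,J(x_0)\}$.

If $K^2\ge32$, then for $x\ge K-4/K$ we have
\[
-(\log N)'(x)=(wx-y)/\lb^2\ge2(x-3K/4)\ge K/4 .
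\]
On this range $Q(x):=\int_x^\infty N$ is therefore at most $4N(x)/K$, and so $\int_x^\infty Q\le4Q(x)/K$. For $x_0=K+s/K$ with $s\ge-4$, it follows that
\[
J(x_0)=\int_{x_0}^\infty Q+\frac sK\,Q(x_0)\le\frac{4(4+s)}{K^2}N(x_0)
\le\frac{4(4+s)e^{-s}}{K^2}\,\varphi(K)\varphi(u).
\]
In particular $J(K-4/K)\le0$. As $J$ increases on $(-\infty,K)$, we also have $J\le0$ to the left of that point.

Now $(4+s)e^{-s}\le e^3$. By \eqref{eq:asym}, the conditional contribution is thus always at most $C(\rho^\star/K)\varphi(u_{t-1})$. This bound does not involve $p$. By \eqref{eq:edge}, its expectations sum to at most $C\rho^\star/K$.

\emph{Case 2: $y>3wK/4$.} Condition also on $Z_{t-1}$. We have $\rho(x)\le0$ for $x<K$, and $\rho(x)\le\lambda\E[Z_t;Z_t\ge x]$ for $x\ge K$.

Suppose that $\tau\ge t$ and $Z_t\ge x\ge K$. Then $\ph_t\ge p\ge a_t$, so $\tau=t$. Also $W_{t,2}\ge y$, so
\[
U_t:=(Z_t+2Y_{t,2})/3\ge5K/6 .
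\]
This case therefore contributes at most $\E[|Z_t|;\ \tau=t,\ U_t\ge5K/6]$, which again does not involve $p$.

The variance of $U_t$ is at most $(1+8/w)/9$, which is below $0.57$ for small $\lambda$. Apply Lemma~\ref{lem:tail} to both $U_t$ and $Z_t$. The sum over $t$ is at most
\[
2K\Pr[\tau<\infty,\ U_\tau\ge5K/6]+\E[|Z_\tau|;\ \tau<\infty,\ |Z_\tau|>2K]\le CK^5e^{-0.6K^2}.
\]
This is $O(\rho^\star/K)$, because $\rho^\star=\Theta(K^{-4}e^{-K^2/2})$.

Take $g_t$ to be the sum of the bounds from the two cases.
\end{proof}

\subsection{Derivation of the lifetime bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) On each side, post mass $\delta$ at position $0$ and mass $1-\delta$ at position $x^\star$. No round is silent, so the AMM always knows $m_{t-1}$. Each round earns
\[
(1-\delta)\Pi^\star-2\delta\lb\varphi(0)/\sqrt\lambda .
\]
Since $\rho^\star\le\varphi(0)<0.4$ and $\delta\le\rho^\star/2$, this is at least $0.6\,\Pi^\star$.

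(b) Fix $T$, and make all books after round $T$ empty. Choose $\zeta\in(0,1)$ with $(1+\zeta)/(1-\zeta)\le1+\eta$. We claim that the conditional expected profit of every epoch is at most
\begin{equation}
\label{eq:epoch}
(1+\eta)\,\Pi^\star\,\Pr[\tau=\infty].
\end{equation}
There are at most $T+1$ epochs, and exactly one of them has $\tau=\infty$. So summing \eqref{eq:epoch} over epochs and taking expectations proves the theorem.

The first round of an epoch earns at most $\Pi^\star$. By Lemma~\ref{lem:gain}, for small $\lambda$ the whole epoch earns at most
\[
(1+C/K)\Pi^\star\le(1+\zeta)\Pi^\star .
\]
The same bound holds for any portion of its orders. If $\Pr[\tau<\infty]<\zeta$, this already gives \eqref{eq:epoch}.

Suppose instead that $\Pr[\tau<\infty]\ge\zeta$. By Lemma~\ref{lem:tail}, there is an $R$ depending only on $\zeta$ such that
\[
\Pr[\tau<\infty,\ |Z_\tau|\le R]\ge\zeta/2 .
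\]
Let $\kappa=\Psi(R)/\Pb(R)$. The normal mean excess $\Psi/\Pb$ is decreasing, so for every $u$,
\[
\rho(u)\le\lambda\varphi(u)-\kappa\Pr[u\le Z\le R].
\]
Sum this inequality over the asks and bids of the epoch, using \eqref{eq:edge}. Unit orders at the finite endpoints of all the gaps would earn at most
\[
\frac{C\lambda-\kappa\zeta/2}{\sqrt\lambda}\le-\frac{\kappa\zeta}{4\sqrt\lambda},
\]
provided that $\lambda$ is small in terms of $\zeta$.

The books contain mass $\delta$ at each of these endpoints. The remaining orders earn at most $2\Pi^\star=4\rho^\star/\sqrt\lambda$. So if $\delta\ge16\rho^\star/(\kappa\zeta)$, the epoch has non-positive expected profit, and \eqref{eq:epoch} holds.
\end{proof}

\section{An important special case: the myopic market maker}
\label{sec:myopic}

The \emph{myopic} AMM posts, in every round, the book with the largest expected profit in that round given its observations. As in \cite{MMR}, and as we verify below, this is a unit ask $a_t$ together with a unit bid $b_t$.

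Its fate is decided by one function. Let $\G$ denote convolution with $\cN(0,\sigma^2)$, and define
\[
h_0=1,\qquad h_{n+1}=\G(\Phi h_n),\qquad h=\lim_{n\to\infty}h_n/h_n(0).
\]
Let $r(z)=z\Pb(z)$ be the profit from a markup $z$ over a known value. Define $\theta^\star$ and $c$ by
\begin{equation}
\label{eq:speed}
\int_\R e^{\theta^\star z}h(z)\,r'(z)\,dz=0,\qquad c=\sigma^2\theta^\star .
\end{equation}
Lemma~\ref{lem:wave} shows that these objects are well defined.

\begin{theorem}[Dynamic no-trade theorem]
\label{thm:myopic}
Consider the myopic AMM under Assumption~\ref{ass:silent}.
\begin{enumerate}
\item[(a)] If $c>0$, the total number of trades has finite expectation, $\sup_T\Pi_T<\infty$, and $(a_t-b_t)/t\to2c$ almost surely.
\item[(b)] If $c<0$, the spread $a_t-b_t$ is bounded by a constant. After every history, the next trader trades with probability at least a positive constant.
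\end{enumerate}
\end{theorem}

\begin{proposition}
\label{prop:sign}
If $\sigma\ge1$, then $c>0$. If $\sigma\le1/4$, then $c<0$.
\end{proposition}

In this section, constants may depend on $\lambda$ but not on the history.

\subsection{Beliefs and their quotes}

For a positive $C^1$ function $f$, put $\psi_f=-f'/f$. Write $f\preceq g$ if $g/f$ is non-decreasing, that is, if $\psi_f\ge\psi_g$. Let $\cL$ be the class of functions $f$, not necessarily integrable, for which $\psi_f$ is non-decreasing and $1/\Sigma$-Lipschitz. We use two standard facts.
\begin{itemize}
\item The operator $\G$ preserves $\preceq$, by total positivity of the Gaussian kernel \cite{Kar}.
\item Let $0<P\le\infty$. If $f(v)e^{v^2/(2P)}$ is log-concave, then so is $(\G f)(v)e^{v^2/(2(P+\sigma^2))}$. The same holds with ``log-convex'' in place of ``log-concave'' \cite{BL}.
\end{itemize}
Since $1/\Sigma+1=1/\lb$ and $\lb+\sigma^2=\Sigma$, the second fact shows that
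\begin{equation}
\label{eq:closed}
f\in\cL\ \text{ and }\ 0\le\psi_\ell'\le1\quad\Longrightarrow\quad\G(f\ell)\in\cL .
\end{equation}

Let $\mu_t$ be the density of $V_t$ given the observations before round $t$. Then $\mu_1$ is the $\cN(0,\Sigma)$ density, and $\mu_{t+1}\propto\G(\mu_t\ell_t)$. The likelihood is $\ell_t(v)=\varphi(\ph_t-v)$ after a trade. After a silence it is $\ell_t(v)=\Phi(a_t-v)-\Phi(b_t-v)$, which is log-concave and satisfies
\begin{equation}
\label{eq:lik}
\psi_{\ell_t}(v)=v-\E[v+Z\mid b_t<v+Z<a_t].
\end{equation}
The conditional mean here increases in each of $v$, $a_t$ and $b_t$. In both cases $0\le\psi_{\ell_t}'\le1$, so every belief lies in $\cL$.

At the start of an epoch we also have $\psi_{\mu_t}'\ge1/(1+\sigma^2)$. Every belief is bounded by a multiple of a Gaussian density, so $\psi_{\mu_t}(v)\to\pm\infty$ as $v\to\pm\infty$.

Under a belief $\mu$, a unit sell order at $p$ earns $\int\mu(p-z)r(z)\,dz$. The derivative in $p$ is
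\[
\Delta_\mu(p)=\int\mu(p-z)\,r'(z)\,dz .
\]
This is minus the upper virtual value of \cite{MMR}, multiplied by the density of the report. The bounded function $r'=\Pb-z\varphi$ is positive to the left of a point $z^\star$ and negative to its right. Comparing integrands gives
\begin{equation}
\label{eq:compare}
\mu\preceq\nu\quad\Longrightarrow\quad\frac{\Delta_\mu(p)}{\mu(p-z^\star)}\le\frac{\Delta_\nu(p)}{\nu(p-z^\star)} .
\end{equation}
For finite integrals, the inequality is strict unless $\mu\propto\nu$.

\begin{lemma}
\label{lem:quotes}
The myopic book consists of a unit ask at the unique zero $a_t$ of $\Delta_{\mu_t}$, and a symmetrically defined unit bid $b_t<a_t$. The function $\Delta_{\mu_t}$ is positive to the left of $a_t$ and negative to its right. There is a constant $C$ for which the following hold, together with their mirror images for bids.
\begin{enumerate}
\item[(i)] $|\psi_{\mu_t}(a_t)|\le C$, and $\mu_t(a_t+y)\le C\mu_t(a_t)e^{-y/C}$ for $y\ge0$.
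\item[(ii)] If round $t$ is silent, then $\mu_t\ell_t\preceq\nu_0(\cdot-a_t)$ and $a_{t+1}\le a_t+C$. Here $\nu_0$ is a fixed log-concave function with Gaussian tails.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu\in\cL$ and $\theta=\psi_\mu(p-z^\star)$. Then
\[
e^{\theta y-y^2/(2\Sigma)}\le\frac{\mu(p-z^\star-y)}{\mu(p-z^\star)}\le e^{\theta y}.
\]
Split the integral $\Delta_\mu(p)/\mu(p-z^\star)$ into its positive part ($z<z^\star$) and its negative part. As $\theta\to\infty$, the first tends to $0$ and the second to $-\infty$, uniformly over $\cL$. As $\theta\to-\infty$, they tend to $+\infty$ and $0$. So $\Delta_{\mu_t}$ has a zero, and $|\theta|$ is uniformly bounded there.

Applying \eqref{eq:compare} to translates of $\mu_t$ shows that the zero is unique, with the stated signs. The profit of a sell order tends to $0$ as $p\to\infty$, so its maximum at $a_t$ is positive. Hence $a_t>\E[V_t\mid\ph_t\ge a_t]\ge\E V_t$, with expectations taken under the belief. Similarly $b_t<\E V_t$. The two best orders thus form a valid book.

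The bound on $\theta$ gives the first claim of (i). It also bounds the negative part of the integral at $a_t$, and hence the positive part. Since $r'$ is bounded away from $0$ on $(-\infty,z^\star-1]$, we get $\int_{a_t}^\infty\mu_t\le C'\mu_t(a_t)$. So $\mu_t$ halves within distance $2C'$ to the right of $a_t$, and log-concavity gives the second claim.

For (ii), translate so that $a_t=0$, and let $C_0$ bound $|\psi_{\mu_t}(0)|$. Write $v_-=\max\{-v,0\}$. By \eqref{eq:lik},
\[
\psi_{\mu_t\ell_t}(v)\ge-C_0-v_-/\Sigma+v .
\]
The right side is $\psi_{\nu_0}$ for $\nu_0(v)=\exp(C_0v-v^2/2-v_-^2/(2\Sigma))$. Thus $\mu_{t+1}\preceq\G\nu_0$. The function $\G\nu_0$ lies in $\cL$ and has $\psi\to\infty$, so $\Delta_{\G\nu_0}(C)<0$ for a large constant $C$. By \eqref{eq:compare}, $a_{t+1}\le C$.
\end{proof}

\subsection{Traveling waves and the speed of the quotes}

Put $\omega_\theta(v)=e^{-\theta v}h(-v)$. The next lemma says that when an ask at $0$ goes unfilled, this profile keeps its shape and moves by $\sigma^2\theta$. Equation \eqref{eq:speed} reads $\Delta_{\omega_{\theta^\star}}(0)=0$. It selects the wave for which that ask satisfies the myopic first-order condition.

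\begin{lemma}
\label{lem:wave}
The limit $h$ exists, $h_n\preceq h$ for all $n$, and $h'(z)/h(z)\ge z_-/\Sigma$. Equation \eqref{eq:speed} has a unique solution $\theta^\star$, and $\Delta_{\omega_\theta}(0)$ has the sign of $\theta^\star-\theta$. For all real $\theta$ and $a$,
\begin{equation}
\label{eq:wave}
\G\big[e^{-\theta v}h_n(a-v)\Phi(a-v)\big]\propto e^{-\theta v}h_{n+1}(a+\sigma^2\theta-v).
\end{equation}
The same identity holds with $h$ in place of both $h_n$ and $h_{n+1}$.
\end{lemma}

\begin{proof}
By induction and \eqref{eq:closed}, we have $h_n\in\cL$, $h_n\preceq h_{n+1}$ and $h_{n+1}\le h_n$. In particular each $h_n$ is non-decreasing. With $\theta_n=h_n'(0)/h_n(0)$,
\[
1\ge\frac{h_{n+1}(0)}{h_n(0)}\ge\E\big[\Phi(\sigma Z)\,e^{\theta_n\sigma Z-\sigma^2Z^2/(2\Sigma)}\big].
\]
So the $\theta_n$ are bounded. The equi-Lipschitz functions $h_n'/h_n$ therefore increase to a finite limit, and $h$ exists.

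Since $\varphi\preceq\Phi$, induction also gives $e^{-z^2/(2\Sigma_n)}\preceq h_n$ for $n\ge1$, where
\[
\Sigma_1=1+\sigma^2,\qquad\Sigma_{n+1}=\sigma^2+\Sigma_n/(1+\Sigma_n).
\]
These variances decrease to $\Sigma$, which proves the bound on $h'/h$. For $n\ge1$, the functions $h_n/h_n(0)$ are dominated by a fixed Gaussian on the left and by a fixed exponential on the right. This justifies passing to the limit in the integrals below.

Identity \eqref{eq:wave} holds because tilting $\cN(v,\sigma^2)$ by the function $x\mapsto e^{-\theta x}$ gives $\cN(v-\sigma^2\theta,\sigma^2)$. Finally,
\[
e^{-\theta z^\star}\Delta_{\omega_\theta}(0)=\int e^{\theta(z-z^\star)}h(z)r'(z)\,dz
\]
is continuous in $\theta$ and strictly decreasing, from $+\infty$ to $-\infty$.
\end{proof}

The waves will give a lower bound on the ask directly. An upper bound takes more work, because an unfilled bid pushes the belief upward. We use compactness to remove this effect when the spread is wide.

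\begin{lemma}
\label{lem:upper}
For every $c'>c$ there is an integer $n$ with the following property. If rounds $t-n,\dots,t-1$ are silent and $a_t-b_t\ge n$, then $a_t-a_{t-k}<c'k$ for some $1\le k\le n$. The mirror statement holds for bids.
\end{lemma}

\begin{proof}
Suppose there is a counterexample for every $n$. Translate time and prices so that $t=0$ and $a_0=0$. By Lemma~\ref{lem:quotes}(ii), for $k\le n$,
\[
-Ck\le a_{-k}\le-c'k,\qquad b_{-k}\le-n+Ck .
\]
By Lemma~\ref{lem:quotes}(i) and the Arzel\`a--Ascoli theorem, we may pass to a subsequence along which $a_{-k}$ and $\psi_{\mu_{-k}}$ converge for every $k$, the latter locally uniformly. Normalize by $\mu_{-k}(0)=1$, and keep the same names for the limits.

The bids tend to $-\infty$. Dominated convergence, justified by log-concavity and Lemma~\ref{lem:quotes}(i), gives
\[
\mu_{-k+1}\propto\G\big(\mu_{-k}\,\Phi(a_{-k}-\cdot)\big),\qquad a_{-k}\le-c'k,\qquad\Delta_{\mu_0}(0)=0 .
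\]

Multiplying by a decreasing function moves a function down in the order $\preceq$. So Lemma~\ref{lem:quotes}(ii), passed to the limit, yields
\[
\mu_{-k}\preceq\G^{j-k}\nu_0(\cdot+c'j)\qquad\text{for all }j>k .
\]
Let $s=(j-k)\sigma^2$. At a fixed point $v$, the right side has $\psi=(v+c'j-\E X)/s$, where $X$ has density proportional to
\[
\nu_0(x)\exp\big(x(v+c'j)/s-x^2/(2s)\big).
\]
Since $\nu_0$ has Gaussian tails, $\E X$ stays bounded as $j\to\infty$. Hence $\mu_{-k}\preceq e^{-\theta v}$ for every $k$, where $\theta=c'/\sigma^2$.

Now apply \eqref{eq:wave} $k$ times, using $\Phi(a_{-i}-\cdot)\preceq\Phi(-c'i-\cdot)$ at step $-i$. We get $\mu_0\preceq e^{-\theta v}h_k(-v)$. Letting $k\to\infty$ gives $\mu_0\preceq\omega_\theta$. Since $\theta>\theta^\star$, \eqref{eq:compare} implies $\Delta_{\mu_0}(0)<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:myopic}]
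\emph{An upper bound on the spread.} Take $c'>c$ with $c'\ge0$, and take $n$ from Lemma~\ref{lem:upper}. At the start of an epoch, $\psi_{\mu_t}'\ge1/(1+\sigma^2)$. So by Lemma~\ref{lem:quotes}(i), the spread is then at most $2C(1+\sigma^2)$.

Within an epoch, consider a maximal run of rounds with spread at least $n$, starting at $t_0$. The spread at $t_0$ is bounded by a constant, either by the preceding remark or by Lemma~\ref{lem:quotes}(ii). From round $t_0+n$ on, Lemma~\ref{lem:upper} says that $a_t-c't$ is smaller than one of its previous $n$ values. Hence
\[
a_t\le a_{t_0}+Cn+c'(t-t_0)
\]
throughout the run, and symmetrically for bids. Therefore, on every history,
\begin{equation}
\label{eq:spread}
a_t-b_t\le2c't+O(1),
\end{equation}
where the constant depends only on $\lambda$ and $c'$.

\emph{Trades and profit.} By Lemma~\ref{lem:quotes}(i) and $\mu_t\in\cL$, the ask executes with probability $\int\mu_t(a_t-z)\Pb(z)\,dz=\Omega(\mu_t(a_t))$. Its expected profit is $\int\mu_t(a_t-z)r(z)\,dz=O(\mu_t(a_t))$. So $\Pi_T$ is at most a constant times the expected number of trades.

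\emph{Part (b).} Taking $c'=0$ in \eqref{eq:spread} bounds the spread. We have $|\psi_{\mu_t}|\le C$ on $[b_t,a_t]$, and $\mu_t$ decays at a uniform exponential rate outside this interval. So $1=\int\mu_t=O(\mu_t(a_t))$, and the probability of a trade is bounded below.

\emph{Part (a).} Now $\theta^\star>0$. Let an epoch start in round $t$, let $\bar m$ be the mode of $\mu_t$, and put $\bar a=\bar m+\theta^\star\Sigma$. By Lemma~\ref{lem:wave}, the wave $\omega=\omega_{\theta^\star}(\cdot-\bar a)$ satisfies
\[
\psi_\omega(v)\ge\theta^\star+(v-\bar a)_+/\Sigma\ge(v-\bar m)_+/\Sigma\ge\psi_{\mu_t}(v).
\]
So $\omega\preceq\mu_t$, and \eqref{eq:compare} gives $a_t\ge\bar a$.

If the round is silent, \eqref{eq:lik} gives $\Phi(\bar a-\cdot)\preceq\ell_t$. Then \eqref{eq:wave} gives $\omega(\cdot-c)\preceq\mu_{t+1}$. By induction and symmetry, after $k$ silent rounds,
\begin{equation}
\label{eq:cone}
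a_{t+k}\ge\bar m+\theta^\star\Sigma+ck,\qquad b_{t+k}\le\bar m-\theta^\star\Sigma-ck .
\end{equation}
The epoch therefore never ends if $|V_t-\bar m|<\theta^\star\Sigma/2$ and
\[
|\sigma(\xi_{t+1}+\dots+\xi_{t+k})+\epsilon_{t+k}|\le\theta^\star\Sigma/2+ck\qquad\text{for all }k\ge0 .
\]

The first event has probability bounded below, because $1/(1+\sigma^2)\le\psi_{\mu_t}'\le1/\Sigma$. The second is independent of the first and has a fixed positive probability. Indeed, its $k$th constraint fails with probability exponentially small in $k$. By \v Sid\'ak's inequality \cite{Sid}, centered jointly Gaussian variables satisfy such symmetric bounds with at least the product of the individual probabilities.

Thus each epoch is the last with probability bounded below, and the number of trades has finite mean. This also bounds $\Pi_T$. The limit of $(a_t-b_t)/t$ follows from \eqref{eq:cone} in the last epoch, and from \eqref{eq:spread} with $c'\downarrow c$.
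\end{proof}

\subsection{The sign of the speed}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
By Lemma~\ref{lem:wave}, $c$ has the sign of
\[
I=\int hr'=\int h\Pb-\int z\varphi h .
\]
Let $S_i=\xi_1+\dots+\xi_i$ and $X_i=\epsilon_i+\sigma S_i$ for $i\ge0$, where $\epsilon_0$ is one more independent standard normal. By induction, $h_n$ is the distribution function of $M_n=\max_{1\le i\le n}X_i$.

\emph{The case $\sigma\ge1$.} Given $\epsilon_k=z$, the probability that $X_k$ is the largest of $X_0,\dots,X_n$ is $h_k(z)h_{n-k}(z)$. This is because the walks run forward and backward from $k$ are independent. Hence $\sum_{k=0}^n\int\varphi h_kh_{n-k}=1$ for every $n$.

For $0<s<1$, put $H_s=\sum_{k\ge1}s^kh_k$. The last identity gives $\int\varphi\,(1+H_s)^2=1/(1-s)$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:num}
\int z_+\varphi H_s\le\frac1{\sqrt{2(1-s)}} .
\end{equation}

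Time reversal also gives, for $k\ge1$,
\[
\int\Pb h_k=\E(\epsilon_0-M_k)_+=\E\max_{0\le i\le k}X_i-\E\max_{0\le i<k}X_i .
\]
Kac's formula \cite{Kac} states that $\E\max_{0\le i\le n}S_i=\sum_{k=1}^n\E(S_k)_+/k$. Together with Jensen's inequality, it yields
\[
\sum_{k=1}^n\int\Pb h_k=\E\max_{0\le i\le n}X_i\ge\sigma\,\E\max_{0\le i\le n}S_i=\sigma\sum_{k=1}^n\frac1{\sqrt{2\pi k}} .
\]
Summation by parts now gives
\begin{equation}
\label{eq:den}
\int\Pb H_s\ge\sigma\sum_{k\ge1}\frac{s^k}{\sqrt{2\pi k}}\sim\frac\sigma{\sqrt{2(1-s)}}\qquad(s\uparrow1).
\end{equation}

As $k\to\infty$, the ratio $\int z_+\varphi h_k\big/\int\Pb h_k$ tends to the same ratio for $h$. The denominators have a divergent sum, so the ratio for $H_s$ has this limit too as $s\uparrow1$. By \eqref{eq:num} and \eqref{eq:den}, $\int z_+\varphi h\le\sigma^{-1}\int\Pb h$. For $\sigma\ge1$ we conclude that $I\ge\int z_-\varphi h>0$.

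\emph{The case $\sigma\le1/4$.} We have $h(-\,\cdot)\preceq h_3(-\,\cdot)$, and integration by parts gives $\int h_3r'=-\E r(M_3)$. By \eqref{eq:compare}, it suffices to show that $\E r(M_3)>0$.

Let $j$ be the index of the largest of $\epsilon_1,\epsilon_2,\epsilon_3$. The function $r_1(z)=r(z)+z/4$ is increasing, and $r_1''=(z^2-2)\varphi\ge-0.8$. The variable $S_j$ has mean zero given the $\epsilon_i$, and $\E S_j^2=2$. So
\[
\E r_1(M_3)\ge\E r_1(\epsilon_j+\sigma S_j)\ge\E r_1(\epsilon_j)-0.8\,\sigma^2 .
\]

The Sudakov--Fernique inequality \cite{AT} says that increasing the variances of the differences in a centered Gaussian vector cannot decrease its expected maximum. The differences of $X_1,X_2,X_3$ have variance at most $2(1+\sigma^2)$, and $\E\epsilon_j=3/(2\sqrt\pi)$. Hence
\[
\E M_3\le\sqrt{1+\sigma^2}\;\E\epsilon_j\le\E\epsilon_j+0.43\,\sigma^2 .
\]

Finally, $\E r(\epsilon_j)=\E[\epsilon_j;\ \epsilon_0>\epsilon_j]$. This is one quarter of the expected second largest of four standard normals, and that expectation is $0.2970\ldots$ \cite{Har}. Altogether,
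\[
\E r(M_3)\ge0.074-0.91\,\sigma^2>0\qquad\text{for }\sigma\le1/4 . \qedhere
\]
\end{proof}

\section{Conclusion and future directions}

In the Gaussian model, once traders who do not trade go unobserved, the one-round theory of \cite{MMR} still identifies the profit that an AMM can approach. It no longer identifies the mechanism. For every $\lambda$, approaching that profit requires the probability of the gap to vanish. For small $\lambda$, earning even two rounds' worth of profit requires trades of size $O(\lambda^2e^{-1/(2\lambda)})$. This gives a profit-maximizing monopolist a reason to offer the very small trades near the current price that continuous demand curves provide.

Several questions remain. Theorem~\ref{thm:main}(b) is asymptotic, and it concerns a regime in which $\Pi^\star$ is itself exponentially small. We have not determined the range of $\lambda$ in which every full-size policy has bounded lifetime profit. For the myopic AMM, we have not settled the sign of $c$ for $1/4<\sigma<1$, whether that sign changes only once, or what happens when $c=0$. Lastly, our proofs rely on Gaussian increments and noise. Heavier-tailed noise keeps traders arriving at wide spreads, and it would be interesting to know how it changes the critical trade size.

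\begin{thebibliography}{99}\small
\bibitem{AT} R.~Adler and J.~Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{BL} H.~Brascamp and E.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.
\bibitem{CFP} M.~Curry, Z.~Fan and D.~Parkes. Optimal automated market makers: Differentiable economics and strong duality. arXiv:2402.09129, 2024.
\bibitem{DM} S.~Das and M.~Magdon-Ismail. Adapting to a market shock: Optimal sequential market-making. \emph{NIPS}, 2008.
\bibitem{EO} D.~Easley and M.~O'Hara. Time and the process of security price adjustment. \emph{J. Finance} 47, 1992.
\bibitem{Fel} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.
\bibitem{Glo} L.~Glosten. Insider trading, liquidity, and the role of the monopolist specialist. \emph{J. Business} 62, 1989.
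\bibitem{GM} L.~Glosten and P.~Milgrom. Bid, ask and transaction prices in a specialist market with heterogeneously informed traders. \emph{J. Financial Economics} 14, 1985.
\bibitem{Har} H.~L.~Harter. Expected values of normal order statistics. \emph{Biometrika} 48, 1961.
\bibitem{Kac} M.~Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. \emph{Duke Math. J.} 21, 1954.
\bibitem{Kar} S.~Karlin. \emph{Total Positivity}. Stanford University Press, 1968.
\bibitem{KR} C.~K\"uhn and M.~Riedel. Price-setting of market makers: A filtering problem with an endogenous filtration. arXiv:1210.4000, 2012.
\bibitem{LM} J.~C.~Leach and A.~Madhavan. Price experimentation and security market structure. \emph{Review of Financial Studies} 6, 1993.
\bibitem{MMR} J.~Milionis, C.~Moallemi and T.~Roughgarden. A Myersonian framework for optimal liquidity provision in automated market makers. arXiv:2303.00208, 2023.
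\bibitem{ZS} V.~Nadkarni, J.~Hu, R.~Rana, C.~Jin, S.~Kulkarni and P.~Viswanath. ZeroSwap: Data-driven optimal market making in DeFi. arXiv:2310.09413, 2023.
\bibitem{NKV} V.~Nadkarni, S.~Kulkarni and P.~Viswanath. Adaptive curves for optimally efficient market making. \emph{AFT}, 2024. arXiv:2406.13794.
\bibitem{Sid} Z.~\v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 1967.
\bibitem{Wei} H.~Weinberger. Long-time behavior of a class of biological models. \emph{SIAM J. Math. Anal.} 13, 1982.
\bibitem{WJJS} J.~Wu, Q.-S.~Jia, K.~H.~Johansson and L.~Shi. Event-based sensor data scheduling: Trade-off between communication rate and estimation quality. \emph{IEEE Trans. Automatic Control} 58, 2013.
\end{thebibliography}

\end{document}
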